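\documentclass[11pt]{article}
\usepackage{graphicx,latexsym}
\usepackage{amsmath,amssymb}
\newcommand{\xvec}{{\bf x}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\bvec}{{\bf b}}
\newcommand{\evec}{{\bf e}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\lxor}{\oplus}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\qed}{$\Box$}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tight Bounds for Two-Step Control of XOR Boolean Networks with Degree Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the worst case of the minimum control node set problem for $k$-$k$-XOR Boolean networks, in which each of the $n$ nodes has indegree and outdegree $k\geq2$ and is updated by an XOR function. Sun, Ching and Akutsu showed, under a divisibility condition on $n$, that $\left[1-\frac{k-1}{k(k^2-k+1)}\right]n$ control nodes suffice to move between any two states in two time steps. We lower this bound to $\lfloor\frac{kn}{k+1}\rfloor$ for all $n$, still with two steps. For every $n\geq k(k-1)$, some network needs this many control nodes even without a time limit. The main result is a Brooks-type refinement: if $k\geq4$, every connected network other than the complete network on $k+1$ nodes can be controlled in two steps with at most $(1-\frac1k)n$ control nodes. This is tight whenever $k$ divides $n$. The two-step refinement is false for $k=2$ and is left open for $k=3$, but without the time limit it holds for all $k\geq2$.

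{\bf Keywords:} Boolean networks, controllability, minimum control node set, cut-rank.
\end{abstract}

\section{Introduction}
A Boolean network (BN) describes a gene regulatory system by binary variables that are updated by logical rules \cite{kauffman69}. To steer such a system to a prescribed state, one acts on some of its nodes for some period. Both resources are costly, so it is natural to ask how many control nodes may be needed, and how much this number grows when the target must be reached quickly.

Finding a minimum control node set is NP-hard already for conjunctive BNs \cite{weiss18}. Sun, Ching and Akutsu \cite{sun25} studied bounds that hold for whole classes of BNs with degree constraints. Their general upper bound concerns $k$-$k$-XOR-BNs. If $n$ is divisible by $k(k^2-k+1)$, then
\begin{equation}\label{eq:old}
\left[1-\frac{k-1}{k(k^2-k+1)}\right]n
\end{equation}
control nodes suffice \cite[Theorems 1 and 4]{sun25}, and their control signals reach the target at time $t=2$. Later, Fok et al.\ \cite{fok25} gave a linear-algebraic controllability criterion for XOR-BNs and constructed $k$-$k$-XOR-BNs with very few control nodes. Fok, Wong and Ching \cite{fok26} found further networks of this kind. These constructions improve the best case and do not affect (\ref{eq:old}).

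On the other hand, when time is not limited, a better bound follows from a greedy argument known in the theory of zero forcing. Amos et al.\ \cite{amos15} bounded the zero forcing number by $\frac{kn}{k+1}$ for undirected graphs with maximum degree $k$ and no isolated vertex. Caro, Davila and Pepper \cite[Corollary 2.9]{caro17} obtained the bound
\begin{equation}\label{eq:greedy}
\frac{(k-1)n+r}{k}
\end{equation}
for oriented graphs of maximum outdegree $k$ in which every vertex is reachable from a set of $r$ vertices. Sun et al.\ \cite{sun26} obtained the same bound for control nodes of Leaky-ReLU networks. The argument carries over to $k$-$k$-XOR-BNs, with $r$ the number of components, and it readily yields $\frac{kn}{k+1}$. We therefore claim no novelty for this value when time is unlimited.

However, the greedy argument passes signals along chains of uncontrolled nodes, so it does not guarantee control in two steps. To our knowledge, (\ref{eq:old}) has remained the best bound with that guarantee. It leaves about $n/k^2$ nodes uncontrolled, against about $n/k$ in (\ref{eq:greedy}). In this paper, we show that this loss is unnecessary. Theorem \ref{thm:general} gives two-step control with $\lfloor\frac{kn}{k+1}\rfloor$ nodes for all $k\geq2$, which is the exact worst case for every $n\geq k(k-1)$. The main result, Theorem \ref{thm:main}, gives two-step control for $k\geq4$ with at most
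$$
\frac{(k-1)n+q}{k}
$$
nodes, where $q$ counts only those components that are complete networks on $k+1$ nodes. Since $q\leq r$, this improves on (\ref{eq:greedy}) while keeping the control time of (\ref{eq:old}). As in Brooks' theorem on graph coloring, the complete graph is the exceptional case. The results are listed in Table \ref{table}, in the terminology of \cite{sun25}: a general upper bound holds for every BN of the given type, and a worst case lower bound holds for at least one.

\begin{table}[ht]
\centering
\caption{Results for $k$-$k$-XOR-BNs with $n$ nodes and $q$ complete components. Unless stated otherwise, $k\geq2$.}
\label{table}
\resizebox{\linewidth}{!}{
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Type & Time & Control node set & Characteristic\\ \hline
Proposition \ref{prop:worst} & $n\geq k(k-1)$ & unlimited & $\lfloor\frac{kn}{k+1}\rfloor$ & Worst case lower bound\\ \hline
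Theorem \ref{thm:general} & all & 2 & $\lfloor\frac{kn}{k+1}\rfloor$ & General upper bound\\ \hline
Proposition \ref{prop:layers} & connected, $k\mid n$ & unlimited & $(1-\frac1k)n$ & Worst case lower bound\\ \hline
Theorem \ref{thm:slow} & all & unlimited & $\frac{(k-1)n+q}{k}$ & General upper bound\\ \hline
Proposition \ref{prop:two} & connected, $k=2$, $3\mid n$ & 2 & $\frac23n$ & Worst case lower bound\\ \hline
Theorem \ref{thm:main} & $k\geq4$ & 2 & $\frac{(k-1)n+q}{k}$ & General upper bound\\ \hline
\end{tabular}}
\end{table}

\section{Problem Definition}
All linear algebra is over the field $\FF=\{0,1\}$. An \emph{XOR-BN} $N$ with node set $V$, $|V|=n$, and with control nodes $U\subseteq V$ evolves by
$$
\xvec(t+1)=A\xvec(t)+\bvec+\uvec(t).
$$
Here $A[w,v]=1$ if and only if $v$ is an input of $w$, the fixed vector $\bvec$ records which XOR functions are negated, and the control signal $\uvec(t)$ is any vector that vanishes outside $U$. We write $A[R,C]$ for the submatrix with rows $R$ and columns $C$, and $\evec_v$ for the unit vector of $v$.

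The underlying directed graph has an edge from $v$ to $w$ when $A[w,v]=1$, and self-loops are permitted. The set of outgoing nodes of $v$ is $\Gamma^+(v)$, and $\Gamma^+[v]=\Gamma^+(v)\cup\{v\}$. We call $N$ a \emph{$k$-$k$-XOR-BN} if each row and each column of $A$ contains exactly $k$ ones. Throughout, $k\geq2$. The \emph{components} of such a BN are the weakly connected components of its graph. They are strongly connected, because indegrees equal outdegrees. A component is \emph{complete} if it has $k+1$ nodes and the inputs of each node are the other $k$ nodes.

We consider the following problem.

\bigskip
\noindent
{\bf Problem: Minimum control with and without a time limit}\\
Call $U$ a \emph{control node set} if, for all states $\xvec^0$ and $\xvec^T$, some control signals lead from $\xvec(0)=\xvec^0$ to $\xvec(t)=\xvec^T$ at some time $t$. Call it a \emph{two-step control node set} if this is always possible with $t=2$. Bound the minimum sizes $c(N)$ and $c_2(N)$ of these two kinds of sets.

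\bigskip
Clearly $c(N)\leq c_2(N)$. Let $\rho(A)$ be the largest order of a nonsingular submatrix $A[R,C]$ with $R\cap C=\emptyset$, where the empty matrix counts as nonsingular. For undirected graphs, this parameter is known as the maximum cut-rank \cite{nguyen19}. The next lemma collects standard consequences of linearity; for part (i), see also \cite[Theorem 4.3]{fok25}.

\begin{lemma}\label{lem:linear}
The following hold for every XOR-BN.
\begin{itemize}
\item[(i)] If the smallest $A$-invariant subspace containing $\{\evec_v\mid v\in U\}$ is $\FF^n$, then $U$ is a control node set.
\item[(ii)] If $\bvec={\bf 0}$ and $\lambda\in\FF$, then $c(N)\geq n-\rank(A+\lambda I)$.
\item[(iii)] $c_2(N)=n-\rho(A)$.
\end{itemize}
\end{lemma}
(Proof)
The state $\xvec(t)$ is the sum of $\sum_{s<t}A^{t-1-s}\uvec(s)$ and a vector that does not depend on the control signals. With $t=n$, the Cayley--Hamilton theorem gives (i).

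For (ii), suppose that $|U|<n-\rank(A+\lambda I)$. Then some nonzero row vector ${\bf y}$ vanishes on $U$ and satisfies ${\bf y}A=\lambda{\bf y}$. Every state reachable from ${\bf 0}$ satisfies ${\bf y}\xvec=0$, so $U$ is not a control node set.

For (iii), $U$ is a two-step control node set exactly when $A\uvec(0)+\uvec(1)$ can take every value, that is, when the rows of $A[V\setminus U,U]$ are linearly independent. This holds exactly when $A[V\setminus U,C]$ is nonsingular for some $C\subseteq U$.
\qed

\section{Boolean networks consisting of XOR functions}
We begin with networks that need many control nodes.

\begin{proposition}\label{prop:worst}
For every $n\geq k(k-1)$, there is an $n$-node $k$-$k$-XOR-BN with $c(N)\geq\lfloor\frac{kn}{k+1}\rfloor$.
\end{proposition}
(Proof)
Let $\bvec={\bf 0}$, and let $J_m$ be the $m\times m$ all-ones matrix. By Lemma \ref{lem:linear}(ii), the BN with matrix $J_k$ needs at least $k-1$ control nodes, and the complete BN, with matrix $J_{k+1}+I$, needs at least $k$.

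Let $p=\lceil\frac{n}{k+1}\rceil$. If $p\leq k-1$, then $kp\leq n$ by assumption. If $p\geq k$, then $n\geq(k+1)(p-1)+1\geq kp$. Thus $kp\leq n\leq(k+1)p$. Take the disjoint union of $n-kp$ complete BNs and $(k+1)p-n$ BNs with matrix $J_k$. It has $n$ nodes and $p$ components, and a control node set omits at most one node of each component. Hence $c(N)\geq n-p=\lfloor\frac{kn}{k+1}\rfloor$.
\qed

\bigskip
Next, we show that this number always suffices in two steps. Regularity is not needed here.

\begin{theorem}\label{thm:general}
Let $k\geq2$. Suppose that every node of an XOR-BN has outdegree at most $k$ and has an input other than itself. Then
$$
c_2(N)\leq\left\lfloor\frac{kn}{k+1}\right\rfloor.
$$
In particular, this holds for every $k$-$k$-XOR-BN.
\end{theorem}
(Proof)
Let $\rho=\rho(A)$. Consider a set $C$ with $|C|=\rank A[V\setminus C,C]=\rho$. We partition the rows $V\setminus C$ of this matrix into three sets: $Z$ consists of the zero rows, $L$ consists of the rows whose deletion lowers the rank, and $Y$ consists of the others. Choose $C$ so that $|Z|$ is minimum.

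First, every input $y\neq z$ of a node $z\in Z$ belongs to $L$. Indeed, $y\notin C$ because row $z$ is zero. If also $y\notin L$, there is a set $R\subseteq V\setminus(C\cup\{y\})$ with $A[R,C]$ nonsingular, and $z\notin R$. In $A[R\cup\{z\},C\cup\{y\}]$, the only one of row $z$ is in column $y$. This matrix is therefore nonsingular and has disjoint index sets, contrary to the definition of $\rho$.

Second, every $r\in L$ has at most one outgoing node in $Z$. Suppose that $r$ has at least two. The matrix $A[V\setminus(C\cup\{r\}),C]$ has rank $\rho-1$, so one of its columns, say $v$, is a linear combination of the others. Let $C'=(C\setminus\{v\})\cup\{r\}$. In $A[V\setminus C',C']$, the columns other than $r$ are independent. They vanish on $Z$ while column $r$ does not, so the rank is $\rho$. By the choice of $v$, the zero rows of this matrix lie in $(Z\setminus\Gamma^+(r))\cup\{v\}$. This contradicts the minimality of $|Z|$.

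These two facts give $|Z|\leq|L|$. The rows in $L$ belong to every row basis, so $A[Y,C]$ has rank $\rho-|L|$. Take this many columns spanning its column space. Every row of $Y$ has a one in one of them, and hence $|Y|\leq k(\rho-|L|)$. Consequently,
$$
n=\rho+|L|+|Z|+|Y|\leq\rho+2|L|+k(\rho-|L|)\leq(k+1)\rho.
$$
The theorem follows from Lemma \ref{lem:linear}(iii).
\qed

\begin{remark}
For $k=2,3,4$, the coefficients in (\ref{eq:old}) are $\frac56$, $\frac{19}{21}$ and $\frac{49}{52}$. Theorem \ref{thm:general} replaces them by $\frac23$, $\frac34$ and $\frac45$, and Proposition \ref{prop:worst} shows that these cannot be lowered.
\end{remark}

\section{Connected Boolean networks without a time limit}
The networks of Proposition \ref{prop:worst} split into very small components. We now ask how many control nodes a connected network can need. The following example is a line digraph; the small rank of such digraphs is well known (see \cite{ferrero17}).

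\begin{proposition}\label{prop:layers}
For every $n=km$ with $m\geq1$, there is a connected $n$-node $k$-$k$-XOR-BN with $c(N)\geq(1-\frac1k)n$.
\end{proposition}
(Proof)
Arrange $m$ layers of $k$ nodes in a cycle, and update each node by the XOR of all nodes of the preceding layer. Then $\rank A=m$, and Lemma \ref{lem:linear}(ii) applies with $\lambda=0$.
\qed

\bigskip
The matching upper bound uses the greedy argument of \cite{caro17,sun26}. What we add is a choice of the first steps, which removes the additive term of (\ref{eq:greedy}) for every component that is not complete.

\begin{theorem}\label{thm:slow}
Let $k\geq2$. Every $k$-$k$-XOR-BN with $q$ complete components satisfies $c(N)\leq\frac{(k-1)n+q}{k}$.
\end{theorem}
(Proof)
First let $N$ be connected. For a sequence of nodes $v_1,\ldots,v_m$ with $m\geq1$, put $S_0=\emptyset$ and $S_i=S_{i-1}\cup\Gamma^+[v_i]$. Call the sequence \emph{forcing} if each $v_i$ has an outgoing node $r_i\notin S_{i-1}\cup\{v_i\}$. Call it \emph{economical} if, in addition, $|S_m|\leq km$.

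Suppose that a forcing sequence has $S_m=V$, and let $U=V\setminus\{r_1,\ldots,r_m\}$. All nodes of $S_i\setminus S_{i-1}$ except $r_i$ lie in $U$, so $|U|=n-m$. Moreover, $v_i\in S_i\setminus\{r_i\}$, and $\evec_{r_i}$ is the sum of $A\evec_{v_i}$ and some unit vectors of nodes in $S_i\setminus\{r_i\}$. By induction on $i$, the subspace in Lemma \ref{lem:linear}(i) contains all unit vectors. For a complete BN, this applies with $m=1$ and gives $|U|=k$.

An economical sequence with $S_m\neq V$ can be extended. By strong connectivity, some node of $S_m$ has an outgoing node outside $S_m$, and appending it adds at most $k$ nodes. Thus any economical sequence leads to a set $U$ as above with $|U|\leq(1-\frac1k)n$.

Assume that $N$ is not complete and has no economical sequence. Then there is no self-loop, since a node with a self-loop would form an economical sequence by itself. Call $v$ and $w$ equivalent if $\Gamma^+[v]=\Gamma^+[w]$. Nodes $v,w$ joined in both directions are equivalent, since otherwise $v,w$ would be economical. As $N$ is not complete, there are at least two equivalence classes, and so some directed cycle meets at least two classes. Let $v_1,\ldots,v_g$ be a shortest such cycle. Then $g\geq3$. No two consecutive nodes of it are equivalent, since the second could be skipped. It follows that the cycle has no chord, since a chord would close a shorter cycle containing two consecutive nodes.

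Therefore $v_1,\ldots,v_{g-1}$ is forcing, with $r_i=v_{i+1}$ and
$$
S_{g-1}=\{v_1\}\cup\Gamma^+(v_1)\cup\cdots\cup\Gamma^+(v_{g-1}).
$$
It is not economical, so $\Gamma^+(v_1),\ldots,\Gamma^+(v_{g-1})$ are pairwise disjoint. Since $g\geq3$, rotating the cycle shows that all $g$ sets $\Gamma^+(v_i)$ are pairwise disjoint. Thus $v_g$ has exactly $k-1\geq1$ outgoing nodes outside $S_{g-1}$. The sequence $v_1,\ldots,v_g$ is then forcing with $|S_g|=kg$, a contradiction.

For a general $N$, take the union of the sets $U$ found in its components. It satisfies the condition of Lemma \ref{lem:linear}(i), and its size is at most
$$
kq+\left(1-\frac1k\right)\bigl(n-(k+1)q\bigr)=\frac{(k-1)n+q}{k}.
$$
\qed

\section{Connected Boolean networks controlled in two steps}
In this section, we ask whether the bound of Theorem \ref{thm:slow} can be achieved in two steps. For $k=2$, it cannot.

\begin{proposition}\label{prop:two}
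For every $n=3m$ with $m\geq1$, there is a connected $n$-node 2-2-XOR-BN that is not complete and has $c_2(N)=\frac23n$.
\end{proposition}
(Proof)
With indices modulo $m$, let
\begin{eqnarray*}
x_i(t+1)&=&y_{i-1}(t)\lxor z_{i-1}(t),\\
y_i(t+1)&=&x_i(t)\lxor y_i(t),\\
z_i(t+1)&=&x_i(t)\lxor z_i(t).
\end{eqnarray*}
If $A[R,C]$ is nonsingular and $R\cap C=\emptyset$, a nonzero term of its determinant gives $|R|$ node-disjoint edges that are not self-loops. Each of them contains a node $x_i$, so $\rho(A)\leq m$. Lemma \ref{lem:linear}(iii) and Theorem \ref{thm:general} complete the proof.
\qed

\bigskip
For $k\geq4$, the answer is positive.

\begin{theorem}\label{thm:main}
Let $k\geq4$. Every $k$-$k$-XOR-BN with $q$ complete components satisfies
$$
c_2(N)\leq\frac{(k-1)n+q}{k}.
$$
In particular, $c_2(N)\leq(1-\frac1k)n$ if $N$ is connected and not complete.
\end{theorem}

We regard the rows and the columns of $A$ as the $2n$ vertices of a bipartite graph. The condition $R\cap C=\emptyset$ says that row $v$ and column $v$ must not both be chosen. The basic idea is to allow such a restriction between any two vertices, even between two rows. In this wider setting, an induction removes all restrictions from repeated rows and columns (Lemma \ref{lem:reduce}). After that, a largest nonsingular submatrix can be analyzed by local exchanges (Lemma \ref{lem:count}).

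Let $H$ be a simple $k$-regular bipartite graph. Its two sides are called rows and columns, $A$ is its biadjacency matrix, $|H|$ is its number of vertices, and $\Gamma(v)$ is the neighborhood of $v$. Two distinct vertices with the same neighborhood are \emph{twins}, and a \emph{twin class} is a maximal set of vertices with the same neighborhood. A \emph{constrained graph} is a triple $(H,\mu,X)$ with the following properties.
\begin{itemize}
\item $\mu$ is a set of disjoint pairs of vertices. The two vertices of a pair may lie on either side and may be adjacent. Each is the \emph{partner} of the other, and the partner of $v$ is written $\mu(v)$.
\item $X$ is a union of twin classes, and no vertex of $X$ has a partner.
\end{itemize}
If $v$ has no partner, the symbol $\mu(v)$ is to be omitted from any set in which it is listed. A set of vertices is \emph{allowed} if it avoids $X$ and contains no pair of $\mu$. A set $R$ of rows and a set $C$ of columns form a \emph{selection} of size $|R|=|C|$ if $R\cup C$ is allowed and $A[R,C]$ is nonsingular. Let $\rho(H,\mu,X)$ be the maximum size of a selection.

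A \emph{crown} is a component of $H$ isomorphic to $K_{k+1,k+1}$ minus a perfect matching. It is \emph{closed} if all $k+1$ pairs of the missing matching belong to $\mu$. We will prove that, for $k\geq4$, every constrained graph without a closed crown satisfies
\begin{equation}\label{eq:target}
|H|\leq2k\,\rho(H,\mu,X)+\left(1+\frac k2\right)|X|.
\end{equation}

\begin{example}
Take disjoint sets $Q_1,\ldots,Q_m$ of $k$ nodes each, and further nodes $v_1,\ldots,v_m$, with indices modulo $m$. Add all edges between distinct nodes of $Q_i$, from $v_{i-1}$ to $Q_i$, and from $Q_i$ to $v_i$. Let $\mu$ pair the row and the column of each node, and let $X=\emptyset$. Then $H$ consists of $m$ crowns, the $i$th having rows $Q_i\cup\{v_i\}$ and columns $Q_i\cup\{v_{i-1}\}$. For $m=1$, the BN is complete and the crown is closed.

For $m\geq2$, no crown is closed. The only zero that a selection can contain within the $i$th crown is $A[v_i,v_{i-1}]$. This crown can therefore contribute 2 only by using row $v_i$ and column $v_{i-1}$, which two consecutive crowns cannot both do. Hence some crowns contribute at most 1, although they have $2k+2$ vertices. So (\ref{eq:target}) cannot be proved by treating the components of $H$ separately.
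\end{example}

One local configuration needs special attention. Call a vertex $v$ an \emph{apex} if every $z\in\Gamma(v)$ has a partner and $\Gamma(\mu(z))\cap\Gamma(v)=\Gamma(v)\setminus\{z\}$. Since $H$ is $k$-regular, an apex $v$ satisfies
\begin{equation}\label{eq:apex}
\Gamma(z)=\{v\}\cup\{\mu(z')\mid z'\in\Gamma(v)\setminus\{z\}\}\quad\mbox{for all }z\in\Gamma(v).
\end{equation}

\begin{lemma}\label{lem:apex}
Suppose that there is no closed crown. If $v$ is an apex and $z\in\Gamma(v)$, then $\mu(z)$ is not an apex.
\end{lemma}
(Proof)
Let $y=\mu(z)$. Then $\Gamma(y)=(\Gamma(v)\setminus\{z\})\cup\{f\}$ for some $f\notin\Gamma(v)$. Suppose that $y$ is an apex. Then $\mu(f)$ exists and is adjacent to the vertices of $\Gamma(v)\setminus\{z\}$. By (\ref{eq:apex}) and $f\notin\Gamma(v)$, we get $\mu(f)=v$.

Let $Y=\Gamma(v)\cup\{f\}$. For every $w\in Y$, the vertex $\mu(w)$ is adjacent to all of $Y\setminus\{w\}$. This is clear for $w=f$ and $w=z$, and for the other $w$ it holds because both $v$ and $y$ are apexes. Thus $Y$ and the partners of its vertices form a closed crown, a contradiction.
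\qed

\begin{lemma}\label{lem:count}
Let $k\geq4$. Suppose that $(H,\mu,X)$ has no closed crown, and that no vertex has both a twin and a partner. Then (\ref{eq:target}) holds.
\end{lemma}
(Proof)
Let $\rho=\rho(H,\mu,X)$. Among the selections of size $\rho$, choose $(R,C)$ so that $S=R\cup C$ contains as few apexes as possible. Vertices of $S$ are \emph{used}, and their partners are \emph{blocked}. A vertex that is not used, not blocked and not in $X$ is \emph{free}. The partner of a used or free vertex is never used. Let $\nu$ be the number of used vertices without a partner, so that $2\rho-\nu$ vertices are blocked.

A \emph{substitute} for $s\in S$ is a free vertex $f$ on the same side such that the submatrix stays nonsingular when $s$ is replaced by $f$. This replacement gives another selection of size $\rho$. For $i=0,1$, let $S_i$ be the set of used vertices with exactly $i$ substitutes. A vertex is \emph{heavy} if it lies in $X$ or is the partner of a vertex of $S_0$. A vertex is \emph{marked} if it is the partner of the substitute for a vertex of $S_1$. There are at most $|X|+|S_0|$ heavy vertices and at most $|S_1|$ marked vertices.

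These definitions are symmetric in rows and columns. Steps 1--5 are written for rows, and they also hold with the two sides interchanged.

\medskip
\noindent{\bf Step 1: Counting the used and free rows.}
Let $P$ be the set of rows that are used or free, and let $W\subseteq\FF^P$ be the column space of $A[P,C]$. For $r\in R$, let $\wvec_r$ be the unique vector of $W$ whose restriction to $R$ is the unit vector of $r$. These vectors form a basis of $W$. In $A[P,C]$, a free row $f$ is the sum of the rows $r\in R$ with $\wvec_r(f)=1$. Hence the support of $\wvec_r$ consists of $r$ and its substitutes.

Put $a_i=|R\cap S_i|$. Obtain $P'$ from $P$ by deleting the supports of the vectors $\wvec_r$ with $r\in R\cap(S_0\cup S_1)$. At most $a_0+2a_1$ rows are deleted. These vectors vanish on $P'$, while the other $\wvec_r$ remain independent on $P'$. Thus $A[P',C]$ has rank $\rho-a_0-a_1$. Choose a set $C'\subseteq C$ of this size whose columns span the column space of $A[P',C]$.

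Let $K$ be a component of the subgraph of $H$ induced by $P'\cup C'$, with rows $P_K$ and columns $C_K$. It has at least $|P_K|+|C_K|-1$ and at most $k|C_K|$ edges, so
$$
|P_K|\leq(k-1)|C_K|+1.
$$
Call $K$ \emph{tight} if equality holds. In that case $K$ is a tree, possibly a single row, and $\Gamma(v)\subseteq P_K$ for all $v\in C_K$. If $\tau_{\rm row}$ is the number of tight components, then
\begin{eqnarray}
|P|&\leq&(k-1)(\rho-a_0-a_1)+\tau_{\rm row}+a_0+2a_1\nonumber\\
&=&(k-1)\rho+\tau_{\rm row}-(k-2)a_0-(k-3)a_1.\label{eq:rows}
\end{eqnarray}

\medskip
\noindent{\bf Step 2: Vectors on a tight component.}
Let $K$ be tight and $\emptyset\neq D\subseteq C_K$. The $k|D|$ edges at $D$ form a forest, so they meet at least $(k-1)|D|+1$ rows. The number of rows with exactly one neighbor in $D$ is therefore at least
\begin{equation}\label{eq:private}
2\bigl((k-1)|D|+1\bigr)-k|D|=(k-2)|D|+2.
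\end{equation}
The columns in $C'\setminus C_K$ vanish on $P_K$, so the restriction of $W$ to $P_K$ is spanned by the columns in $C_K$. By (\ref{eq:private}), a sum of two or more of these columns has at least $2k-2\geq k+2$ ones. We obtain the following.
\begin{itemize}
\item[($*$)] The restriction of a vector of $W$ to $P_K$ is zero, or has support $\Gamma(v)$ for some $v\in C_K$, or has at least $k+2$ ones.
\end{itemize}

\medskip
\noindent{\bf Step 3: Columns that are not heavy.}
Let $K$ be a tight component without a marked row, and let $y$ be a column that is not heavy. We claim that column $y$ agrees with some vector of $W$ on $P_K\setminus\{\mu(y)\}$.

We use maximality in the following way. Let $(R^*,C^*)$ be a selection of size $\rho$, and let $y\notin C^*$. Exactly one linear combination of the columns in $C^*$ agrees with column $y$ on $R^*$. It also agrees with column $y$ at every further row $z$ for which $R^*\cup C^*\cup\{y,z\}$ is allowed. Otherwise, adding $z$ and $y$ would give a selection of size $\rho+1$.

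The claim is trivial if $y$ is used. If $y$ is free, the observation applied to $(R,C)$ shows that column $y$ agrees with a vector of $W$ on all of $P\setminus\{\mu(y)\}$.

In the remaining case, $y=\mu(s)$ for a used vertex $s$ that has a substitute $f$. Apply the observation to the selection in which $s$ is replaced by $f$.
\begin{itemize}
\item If $s$ is a row, then column $y$ agrees with a vector of $W$ on $P\setminus\{s,\mu(f)\}$.
\item If $s$ is a column, then column $y$ agrees on $P\setminus\{\mu(f)\}$ with a combination of the columns in $(C\setminus\{s\})\cup\{f\}$. On the same rows, the free column $f$ agrees with a vector of $W$, and hence so does column $y$.
\end{itemize}
In both cases, column $y$ agrees with a vector $\wvec^f\in W$ on $P\setminus\{\mu(y),\mu(f)\}$. If $f$ is the only substitute for $s$, then $\mu(f)$ is marked or does not exist, and the claim follows. If there is a second substitute $f'$, then $\wvec^f$ and $\wvec^{f'}$ can differ only at $\mu(y)$, $\mu(f)$ and $\mu(f')$. Since $k>3$, they coincide on $P_K$ by ($*$). No row is the partner of both $f$ and $f'$, so the claim follows again.

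Column $y$ has $k$ ones, so the vector given by the claim has at most $k+1$ ones on $P_K$. By ($*$), every column $y$ that is not heavy and has a neighbor in $P_K$ is of one of the following types:
\begin{itemize}
\item[(a)] $\Gamma(y)=\Gamma(v)$ for some $v\in C_K$;
\item[(b)] $\Gamma(y)\cap P_K=\Gamma(v)\setminus\{\mu(y)\}$ for some $v\in C_K$ with $\mu(y)\in\Gamma(v)$;
\item[(c)] $\Gamma(y)\cap P_K=\{\mu(y)\}$.
\end{itemize}

\medskip
\noindent{\bf Step 4: No column of a tight component is an apex.}
Suppose that $K$ is tight and $v\in C_K$ is an apex. Since $\Gamma(v)\subseteq P$, no partner of a row in $\Gamma(v)$ is used. By (\ref{eq:apex}), every row in $\Gamma(v)$ then has $v$ as its only neighbor in $C$. As $A[R,C]$ is nonsingular, exactly one row $r$ of $\Gamma(v)$ lies in $R$.

Take $z\in\Gamma(v)\setminus\{r\}$ and replace $v$ by $\mu(z)$. The resulting set of vertices is allowed, because $z$ is not used. Row $r$ again has a single one, now in column $\mu(z)$, so expansion along $r$ shows that the determinant is unchanged. By Lemma \ref{lem:apex}, the new selection contains fewer apexes, a contradiction.

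\medskip
\noindent{\bf Step 5: Accounting for the tight components.}
We show that every tight component $K$ satisfies at least one of the following:
\begin{itemize}
\item[(i)] some column in $C_K$ has no partner;
\item[(ii)] some row in $P_K$ is marked;
\item[(iii)] at least two edges join $P_K$ to heavy columns.
\end{itemize}
Assume that (i) and (ii) fail. Then Step 3 applies. Also, no column in $C_K$ has a twin, so all columns of type (a) belong to $C_K$.

If $K$ is a single row $z$, every neighbor of $z$ other than $\mu(z)$ is heavy, and (iii) holds. Otherwise, call a row \emph{private} if it has exactly one neighbor in $C_K$. By (\ref{eq:private}) with $D=C_K$, some $v\in C_K$ is adjacent to at least $k-1$ private rows. Let
$$
T=\{z\in\Gamma(v)\mid z\mbox{ has a partner and }\Gamma(\mu(z))\cap P_K=\Gamma(v)\setminus\{z\}\},
$$
and let $j=|T|$. Step 4 gives $j\leq k-1$. By (a)--(c), every neighbor of a private row $z\in\Gamma(v)$ is heavy, except possibly for
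$$
v,\qquad\mu(z')\mbox{ with }z'\in T\setminus\{z\},\qquad\mbox{and }\mu(z).
$$
Moreover, $\mu(z)$ is not a neighbor of $z$ when $z\in T$. There are two cases.
\begin{itemize}
\item If $j\leq1$, each private row in $\Gamma(v)$ has at least $k-3\geq1$ heavy neighbors, and there are at least $k-1\geq3$ such rows.
\item If $2\leq j\leq k-1$, at least $j-1$ rows of $T$ are private, and each of them has at least $k-j$ heavy neighbors. This gives at least $(j-1)(k-j)\geq k-2\geq2$ edges.
\end{itemize}
Thus (iii) holds in both cases.

\medskip
\noindent{\bf Step 6: Adding the two sides.}
Interchanging rows and columns gives a second family of tight components. Let $\tau$ be the total number of components in the two families. The sets $C_K$ and their counterparts in the second family are pairwise disjoint sets of used vertices. The sets $P_K$ and their counterparts are also pairwise disjoint, and they contain no heavy vertex. Hence each vertex in (i), each vertex in (ii) and each edge in (iii) serves at most one component in that role. Therefore
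\begin{equation}\label{eq:tau}
\tau\leq\nu+|S_1|+\frac k2\bigl(|X|+|S_0|\bigr).
\end{equation}
We add (\ref{eq:rows}), its counterpart for columns, the number of blocked vertices and $|X|$, and then apply (\ref{eq:tau}):
\begin{eqnarray*}
|H|&\leq&2(k-1)\rho+\tau-(k-2)|S_0|-(k-3)|S_1|+(2\rho-\nu)+|X|\\
&\leq&2k\rho+\left(1+\frac k2\right)|X|-\frac{k-4}{2}|S_0|-(k-4)|S_1|.
\end{eqnarray*}
Since $k\geq4$, this proves (\ref{eq:target}).
\qed

\bigskip
Next, we remove the assumption on twins. This is where pairs within one side and the set $X$ arise.

\begin{lemma}\label{lem:reduce}
Let $k\geq4$. Every constrained graph without a closed crown satisfies (\ref{eq:target}).
\end{lemma}
(Proof)
We use induction on the number of pairs in $\mu$. By Lemma \ref{lem:count}, we may assume that some twin class $Z$ with $|Z|\geq2$ contains a vertex with a partner. Then $Z\cap X=\emptyset$. A nonsingular submatrix uses at most one vertex of $Z$, and it is unchanged if that vertex is replaced by another vertex of $Z$. Let $\mu'$ be obtained from $\mu$ by deleting all pairs that meet $Z$. It has fewer pairs than $\mu$ and closes no crown.

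First suppose that some $a\in Z$ has no partner or has its partner in $Z$. If a selection for $(H,\mu',X)$ uses a vertex of $Z$, replace that vertex by $a$. The result is a selection for $(H,\mu,X)$. Hence $\rho(H,\mu,X)\geq\rho(H,\mu',X)$, and induction applies.

From now on, every vertex of $Z$ has a partner outside $Z$. Choose distinct $a,a'\in Z$ so that, if possible, $p=\mu(a)$ and $p'=\mu(a')$ lie on the same side. This is always possible when $|Z|\geq3$. Let $\mu''=\mu'\cup\{\{p,p'\}\}$, which still has fewer pairs than $\mu$. There are two cases.

\medskip
\noindent{\bf Case 1: $\mu''$ closes no crown.}
A selection for $(H,\mu'',X)$ omits $p$ or $p'$. If it uses a vertex of $Z$, replace that vertex by $a$ when $p$ is omitted, and by $a'$ otherwise. The result is a selection for $(H,\mu,X)$. Hence $\rho(H,\mu,X)\geq\rho(H,\mu'',X)$, and induction applies.

\medskip
\noindent{\bf Case 2: $\mu''$ closes a crown $\Omega$.}
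Then $\{p,p'\}$ belongs to the missing matching of $\Omega$, and the other $k$ pairs of that matching belong to $\mu$. In particular, $p$ and $p'$ lie on opposite sides, so $Z=\{a,a'\}$. No vertex of a crown has a twin, so $Z$ lies outside $\Omega$. So does $X$, because all vertices of $\Omega$ have partners.

Delete $\Omega$ from $H$, delete all pairs that meet $\Omega$ from $\mu$, and replace $X$ by $X\cup Z$. This gives a constrained graph with fewer pairs and no closed crown. By induction, it has a selection whose size $\rho'$ satisfies
$$
|H|-(2k+2)\leq2k\rho'+\left(1+\frac k2\right)(|X|+2).
$$
Add to this selection $p$, $p'$, and a row and a column of $\Omega$ taken from two different pairs among the other $k$. These four vertices span a $2\times2$ matrix with exactly one zero, which is nonsingular. The enlarged set is allowed for $(H,\mu,X)$, because $a$ and $a'$ are not used. Since $\Omega$ is a component of $H$, we get $\rho(H,\mu,X)\geq\rho'+2$. Therefore
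$$
|H|\leq2k\,\rho(H,\mu,X)+\left(1+\frac k2\right)|X|-(k-4),
$$
which implies (\ref{eq:target}).
\qed

\bigskip
\noindent(Proof of Theorem \ref{thm:main})
Remove the $q$ complete components, and let $H$ be the bipartite graph of the matrix of the remaining $n'=n-(k+1)q$ nodes. Let $\mu$ pair the row and the column of each node. A closed crown would correspond to $k+1$ nodes, each having the other $k$ as its inputs, that is, to a complete component. So there is no closed crown, and Lemma \ref{lem:reduce} with $X=\emptyset$ gives
$$
2n'\leq2k\,\rho(H,\mu,\emptyset).
$$
A selection for $(H,\mu,\emptyset)$ is a nonsingular submatrix with disjoint index sets. Each complete component adds one row and one column to it, namely the two ends of any of its edges. Hence
$$
\rho(A)\geq\frac{n'}{k}+q=\frac{n-q}{k},
$$
and Lemma \ref{lem:linear}(iii) completes the proof.
\qed

\begin{remark}
Control node sets meeting the bounds of Theorems \ref{thm:general} and \ref{thm:main} can be found in polynomial time, without computing $\rho(A)$. In Theorem \ref{thm:general}, the extremal choice only excludes two explicit moves, one increasing the rank and one decreasing $|Z|$. In Lemma \ref{lem:count}, it only excludes adding a row and a column after at most one substitution, and the exchange in Step 4. In either case, starting from the empty submatrix and applying these moves as long as possible takes $O(n^2)$ moves. The reductions in Lemma \ref{lem:reduce} are also constructive.
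\end{remark}

\section{Conclusion}
This paper derived general upper bounds and worst case lower bounds on the number of control nodes in $k$-$k$-XOR-BNs. Together, they give the following picture.
\begin{itemize}
\item By Proposition \ref{prop:worst} and Theorem \ref{thm:general}, for $k\geq2$ and $n\geq k(k-1)$, the maxima of $c(N)$ and $c_2(N)$ both equal $\lfloor\frac{kn}{k+1}\rfloor$. Allowing more than two steps therefore does not improve the worst case.
\item By Theorem \ref{thm:slow}, $c(N)=\frac{kn}{k+1}$ is possible only if all components are complete.
\item By Proposition \ref{prop:layers} and Theorem \ref{thm:main}, for $k\geq4$ and $n$ divisible by $k$, the maxima of $c(N)$ and $c_2(N)$ over connected networks both equal $(1-\frac1k)n$.
\item For connected networks with $k=2$, time does matter. The networks of Proposition \ref{prop:two} need $\frac23n$ control nodes in two steps, but at most $\frac12n$ without a time limit.
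\end{itemize}

Some questions remain open. The main one is whether Theorem \ref{thm:main} holds for $k=3$. Our proof uses $k\geq4$ in several places, and for $k=3$ we have only the two-step bound $\frac34n$ of Theorem \ref{thm:general}. We have also not determined the exact worst case for all $n<k(k-1)$, or for connected networks when $k$ does not divide $n$.

\end{document}
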